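\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\HH}{\mathbb H}
\newcommand{\DD}{\mathbb D}

\begin{document}

\title[Least deficiency from Bahadur's bound]{The least deficiency from
Bahadur's bound and a corrected one-step estimator for the Cauchy distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The maximum likelihood estimator of the location and the scale $\sigma$ of the
Cauchy distribution is Bahadur efficient, and so are the one-step estimators of
quasi-arithmetic means whose generators have an exponential moment. We
determine how small the gap between Bahadur's bound and the inaccuracy rate of
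a single estimator can be as the Euclidean error radius $\epsilon$ tends to
zero. For the estimators above, the gap is asymptotic to
$2^{-6}(\epsilon/\sigma)^4$. A closed-form correction reduces it to
$2^{-13}(\epsilon/\sigma)^5$. No estimator can lower this last constant, except
at countably many scales for each location. On a compact parameter set with
interior and for small $\delta$, one estimator can attain the bound exactly for
all $\epsilon/\sigma\in[\lambda\delta^2,\delta]$ if $\lambda>1/32$, and none can
if $\lambda<1/32$. We also find the least gap for the circular Cauchy
distribution with non-zero parameter.
\end{abstract}

\maketitle

\section{Introduction}

Estimating the location $\mu$ and the scale $\sigma$ of the Cauchy distribution
is a standard test for likelihood methods outside exponential families. The
maximum likelihood estimator (MLE) has been analysed in \cite{Copas, BaiFu, McC}.
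Akaoka, Okamura and Otobe \cite{AOO} studied closed-form competitors, obtained
from a quasi-arithmetic mean by one step of Fisher scoring. They proved that the
MLE and, under an exponential moment condition, these one-step estimators are
Bahadur efficient. That is, the probability of an error larger than $\epsilon$
decays exponentially with rate $(1+o(1))b(\epsilon,\theta)$ as $\epsilon\to+0$,
where $b(\epsilon,\theta)$ is Bahadur's bound at $\theta=\mu+\sigma i$. We call
the difference between the bound and the rate the \emph{deficiency}, and ask how
small it can be made.

The closest earlier work is that of Fu \cite{Fu}. For one-parameter models he
expanded the bound and the rate of the MLE. They separate at the order
$\epsilon^4$, by an amount governed by Efron's curvature \cite{Efron}, and this
led him to a second-order efficiency result for the MLE. Kester and Kallenberg
\cite{KK} showed that the MLE attains the bound in exponential families with
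convex parameter space, whereas in curved families an optimal estimator need not
exist; see also \cite{Kester} and \cite[Section 2]{Hayashi}. For location
families, the best equivariant estimators at one prescribed radius are studied
in \cite{Sievers, KK}. Those estimators depend on the radius.

Here one estimator has to serve all small radii, as in \cite{AOO}. Fu's result
suggests that the $\epsilon^4$ term of the MLE cannot be avoided. We show that in
the Cauchy model it can be removed completely, by lowering the estimated scale
in proportion to the $4/3$ power of an empirical Fourier coefficient. What
remains is $(1+o(1))2^{-13}(\epsilon/\sigma)^5$. We prove a matching lower bound
for arbitrary estimators, valid outside countably many scales for each location.
It comes from a conflict between the radius $\epsilon$ at one parameter and the
much smaller radius $\epsilon^2/(64\sigma)$ at a nearby one. We know of no
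earlier determination of the least deficiency over all estimators in a curved
model.

Section 2 gives the deficiency of the estimators of \cite{AOO}. The lower bounds
are stated in Section 3 and the estimators which match them in Section 4; these
two sections contain the main results. Section 5 treats the circular Cauchy
distribution, and Section 6 contains the proofs. The Appendix disproves a
conjecture of \cite{AOO} on the mean-squared error of the one-step estimator.

\subsection{Framework}

We use the complex parametrization of McCullagh \cite{McC}. For
$\theta=\mu+\sigma i$ in the upper half-plane $\HH$, let $P_\theta$ have the
density $p(x;\theta)=\sigma/(\pi|x-\theta|^2)$, and let $X_1,X_2,\dots$ be
i.i.d.\ with law $P_\theta$. Put
\[ h(x,t):=\frac{x-t}{x-\overline t},\qquad t\in\HH. \]
For $n\ge3$, the MLE $\hat\theta_n$ is almost surely the only root $t\in\HH$ of
$\sum_{j\le n}h(X_j,t)=0$; see \cite{Copas} and \cite[Section 3]{AOO}.

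By a \emph{generator} we mean a Borel function $f$ on $\HH\cup\mathbb R$ which
is holomorphic and injective on $\HH$ and satisfies, for some $\lambda_0>0$,
\begin{equation}\label{gen}
E_\theta[f(X_1)]=f(\theta),\qquad
E_\theta\bigl[e^{\lambda_0|f(X_1)|}\bigr]<\infty,\qquad\theta\in\HH.
\end{equation}
This covers the generators in \cite[Theorem 4.1]{AOO}, for example $\log x$ and
$1/(x+i)$. We fix a generator throughout. The quasi-arithmetic mean and its
one-step estimator are
\[ Y_n:=f^{-1}\Bigl(\frac1n\sum_{j=1}^nf(X_j)\Bigr),\qquad
Z_n:=Y_n+\frac{2i\im(Y_n)}{n}\sum_{j=1}^nh(X_j,Y_n). \]
Where a formula for an estimator has no meaning, for instance because an
intermediate value lies outside $\HH$, any measurable convention may be used.

An \emph{estimator} is any sequence $T=(T_n)_n$ of Borel maps
$T_n:\mathbb R^n\to\mathbb C$. The Kullback--Leibler divergence is (see
\cite{CN})
\begin{equation}\label{KL}
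K(P_t|P_\theta)=\log\Bigl(1+\frac{|t-\theta|^2}{4\im(t)\im(\theta)}\Bigr)
=-\log\bigl(1-|h(\theta,t)|^2\bigr),
\end{equation}
and Bahadur's bound is
\[ b(\epsilon,\theta):=\inf_{|t-\theta|>\epsilon}K(P_t|P_\theta)
=\log\Bigl(1+\frac{\epsilon^2}{4\sigma(\sigma+\epsilon)}\Bigr). \]
By \cite{BGZ}, an estimator which is consistent at every parameter satisfies
\begin{equation}\label{Bah}
\liminf_{n\to\infty}\frac1n\log P_\theta(|T_n-\theta|>\epsilon)
\ge-b(\epsilon,\theta).
\end{equation}
The deficiency of $T$ is
\[ D(\epsilon,\theta;T):=b(\epsilon,\theta)
+\limsup_{n\to\infty}\frac1n\log P_\theta(|T_n-\theta|>\epsilon). \]

\section{Deficiency of the maximum likelihood estimator and the one-step
estimator}

In this notation, \cite[Theorems 3.2 and 4.1]{AOO} say that $D=o(\epsilon^2)$
for $\hat\theta_n$ and $Z_n$. We first find the true order.

\begin{Thm}[Deficiency of the MLE and the one-step estimator]\label{four}
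Let $T_n=\hat\theta_n$ or $T_n=Z_n$. Then, uniformly for $\theta$ in compact
subsets of $\HH$,
\[ D(\epsilon,\theta;T)=\frac{\epsilon^4}{64\sigma^4}+O(\epsilon^5),
\qquad\epsilon\to+0. \]
\end{Thm}

The leading term does not depend on the generator. For the MLE, the theorem is a
two-parameter analogue of the expansion in \cite{Fu}. It is the benchmark for
the next two sections.

\section{Lower bounds for the deficiency of arbitrary estimators}

In this section we assume neither consistency nor equivariance.

\begin{Thm}[Lower bound]\label{lower}
Let $T$ be an estimator and $\mu\in\mathbb R$. Then, for all but countably many
$\sigma>0$,
\[ \limsup_{\epsilon\to+0}
\frac{D(\epsilon,\mu+\sigma i;T)}{(\epsilon/\sigma)^5}\ge2^{-13}. \]
\end{Thm}

A constant estimator shows that exceptional points must be allowed. If $T$ is
location-scale equivariant, then $D$ depends only on $\epsilon/\sigma$, so there
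are none.

The same argument shows that the bound cannot be attained exactly at two small
radii whose sizes are too different.

\begin{Thm}[Incompatible radii]\label{gap}
Let $0<\lambda<1/32$ and let $\Theta\subset\HH$ have non-empty interior. For
every sufficiently small $\delta>0$, no estimator $T$ satisfies
\[ D(\delta\sigma,\theta;T)\le0\quad\text{and}\quad
D(\lambda\delta^2\sigma,\theta;T)\le0
\quad\text{for all }\theta=\mu+\sigma i\in\Theta. \]
\end{Thm}

\section{Optimality of corrected one-step estimators}

Let
\[ a_n:=\Bigl|\frac1n\sum_{j=1}^nh(X_j,Z_n)^2\Bigr|,\qquad
\psi(a):=\frac{a^{4/3}}{1+a^{1/6}}, \]
and define
\begin{equation}\label{star}
Z_n^*:=Z_n-3i\im(Z_n)\,\psi(a_n).
\end{equation}
This estimator has a closed form and does not involve $\epsilon$.

\begin{Thm}[Attainment of the lower bound]\label{main}
Uniformly for $\theta$ in compact subsets of $\HH$,
\[ \lim_{\epsilon\to+0}\frac{D(\epsilon,\theta;Z^*)}{(\epsilon/\sigma)^5}
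=2^{-13}. \]
The same holds if $\hat\theta_n$ is used in place of $Z_n$ in $a_n$ and in
\eqref{star}.
\end{Thm}

Thus $Z_n^*$ has a strictly better rate than the MLE at every parameter and all
sufficiently small radii. The correction is $O_P(n^{-2/3})$, so it does not
change the limit law of $\sqrt n(Z_n-\theta)$.

The constant $1/32$ in Theorem \ref{gap} is also sharp. For $\delta\in(0,1)$ and
$\beta>0$, put $z_j:=h(X_j,Z_n)$ and
\[ Z_n^{\delta}:=Z_n-i\beta\delta\im(Z_n)
\Bigl(\frac1{n^2}\sum_{j,l=1}^n
\frac{(z_j\overline{z_l})^2}{1-\delta z_j\overline{z_l}}\Bigr)^{1/2}. \]
The quantity under the root equals
$\sum_{p\ge2}\delta^{p-2}|n^{-1}\sum_jz_j^p|^2$, so it is non-negative.

\begin{Thm}[Exact attainment on an interval of radii]\label{window}
Let $\lambda>1/32$ and $1/2<\beta<\sqrt{8\lambda}$, and let $\Theta\subset\HH$ be
compact. For every sufficiently small $\delta>0$, the estimator $Z^\delta$ is
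consistent on $\HH$, and
\[ \lim_{n\to\infty}\frac1n\log P_\theta(|Z^\delta_n-\theta|>\epsilon)
=-b(\epsilon,\theta) \]
for all $\theta\in\Theta$ and all
$\epsilon\in[\lambda\delta^2\sigma,\delta\sigma]$. The same holds with
$\hat\theta_n$ in place of $Z_n$.
\end{Thm}

We do not decide the borderline case $\lambda=1/32$.

\begin{Rem}
The exponent $4/3$ can be explained informally as follows. Let $r$ be the error
of $Z_n$ and $s$ the size of the correction, both in units of $2\sigma$, and let
$a=a_n$. To leading order, the large deviation cost of such a sample exceeds
Bahadur's bound by
\[ a^2-r^2a+2rs\qquad\text{or}\qquad a^2+4r^3-2rs, \]
according as the scale is overestimated or underestimated. The spare term $4r^3$
appears because only overestimation determines $b(\epsilon,\theta)$; a symmetric
location model has no such term. For $s=0$, the first expression can be as low
as $-r^4/4$. The largest $s$ which keeps the second one non-negative for all $r$
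is $\frac32a^{4/3}$. With this choice, the minimum of the first is about
$-r^5/256$.
\end{Rem}

\section{Deficiency for the circular Cauchy distribution}

Let $\DD$ be the open unit disc. Let $\widetilde X_1,\widetilde X_2,\dots$ be
i.i.d.\ with the circular Cauchy law $P^{\rm cc}_w$, $w\in\DD$, whose density on
$[0,2\pi)$ is $(1-|w|^2)/(2\pi|e^{ix}-w|^2)$. Fix $\alpha\in\HH$ and put
$\phi:=h(\cdot,\alpha)$. Then $X_j:=\phi^{-1}(e^{i\widetilde X_j})$ has the law
$P_{\phi^{-1}(w)}$, and by \cite[Lemma 5.1]{AOO},
\begin{equation}\label{KLcc}
K(P^{\rm cc}_{w'}|P^{\rm cc}_w)
=\log\Bigl(1+\frac{|w'-w|^2}{(1-|w'|^2)(1-|w|^2)}\Bigr).
\end{equation}
Define Bahadur's bound and the deficiency $\widetilde D(\epsilon,w;T)$ as before,
using the Euclidean distance in $\DD$. The estimator of \cite[Section 5]{AOO} is
$W_n:=\phi(Z_n)$. We correct it to
\[ W_n^*:=W_n+\frac32(1-|W_n|^2)\frac{W_n}{|W_n|^{2/3}}\,\psi(a_n). \]

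\begin{Thm}\label{cc}
Write $\rho=\epsilon/(1-|w|^2)$.

\textup{(i)} For every $w\in\DD\setminus\{0\}$, as $\epsilon\to+0$,
\[ \widetilde D(\epsilon,w;W)=\frac{\rho^4}{4}+O(\rho^5),\qquad
\widetilde D(\epsilon,w;W^*)=\frac{\rho^5}{256|w|}+o(\rho^5). \]

\textup{(ii)} For every estimator $T$ and every ray from the origin,
\[ \limsup_{\epsilon\to+0}\frac{\widetilde D(\epsilon,w;T)}{\rho^5}
\ge\frac1{256|w|} \]
for all but countably many $w\in\DD\setminus\{0\}$ on that ray.
\end{Thm}

\section{Proofs}

\subsection{Preliminary lemmas}

The following notation lets one computation serve both models:
\[ \begin{array}{c|cccc}
 & R(\theta)&\kappa(\theta)&\nu(\theta)&\iota\\ \hline
\theta\in\HH&2\im(\theta)&1&i&0\\
\theta\in\DD\setminus\{0\}&1-|\theta|^2&|\theta|&-\theta/|\theta|&1
\end{array} \]
Lemma \ref{geom} is stated for both rows. After it, the parameter space is $\HH$
until Subsection \ref{pf-cc}. We put $\rho:=\epsilon/R(\theta)$, and define
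$r=r(t,\theta)\in[0,1)$ by $K(P_t|P_\theta)=-\log(1-r^2)$. Constants $C$ may
change from line to line. All constants, error terms and smallness conditions
are uniform for $\theta$ in a compact set.

\begin{Lem}\label{geom}
We have $b(\epsilon,\theta)=\rho^2+O(\rho^3)$. Let $t$ be close to $\theta$, let
$s\ge0$ be small, and put $t':=t-sR(t)\nu(t)$. Let $q$ be the cosine of the angle
between $t-\theta$ and $\nu(\theta)$, with $q=1$ if $t=\theta$. Then
$r=(1+O(r))|t-\theta|/R(\theta)$ and
\[ K(P_t|P_\theta)-b(|t'-\theta|,\theta)
=2\kappa(\theta)r^3(1-q)(1+O(r))+2rsq+O(r^2s+s^2). \]
\end{Lem}

\begin{proof}
Write $R=R(\theta)$, $\kappa=\kappa(\theta)$, $d=|t-\theta|$ and
$d'=|t'-\theta|$. Then $R(t)=R+2\kappa dq-\iota d^2$. By \eqref{KL} and
\eqref{KLcc},
\[ K(P_t|P_\theta)=F(d,q)
:=\log\Bigl(1+\frac{d^2}{R(R+2\kappa dq-\iota d^2)}\Bigr). \]
The function $F$ increases in $q$, and $F(d,1)$ increases in $d$. Hence
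$b(\epsilon,\theta)=F(\epsilon,1)$, and the expansions of $b$ and $r$ follow.
Since $\partial_qF=-2\kappa d^3R^{-3}(1+O(d))$,
\[ F(d,q)-F(d,1)=2\kappa r^3(1-q)(1+O(r)). \]
Next, $\partial_dF(d,1)=2dR^{-2}(1+O(d))$ and
$d^2-d'^2=2sRdq+O(d^2s+s^2)$. Therefore
\[ F(d,1)-F(d',1)=\frac{d^2-d'^2}{R^2}(1+O(d+s))=2rsq+O(r^2s+s^2). \]
Adding the last two displays gives the claim.
\end{proof}

Let $\mathcal P$ be the set of probability measures on
$\mathbb R\cup\{\infty\}$, which is compact in the weak topology. We set
$h(\infty,t)=1$ and
\[ m_j(Q,t):=\int h(x,t)^j\,Q(dx),\qquad Q\in\mathcal P,\ j\ge1. \]
We have $|h(x,t)|=1$ and
$(x-\overline\theta)(h(x,t)-h(x,\theta))
=\theta-t+h(x,t)(\overline t-\overline\theta)$ for real $x$. Hence
\begin{equation}\label{Lip}
|m_j(Q,t)-m_j(Q,\theta)|\le2j|t-\theta|/\im(\theta).
\end{equation}
Under $P_t$, the variable $z=h(x,t)$ is uniform on the unit circle. With
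$u=h(\theta,t)$, we have $|u|=r$ and $p(x;\theta)/p(x;t)=(1-r^2)/|z-u|^2$; see
\cite{McC}. Expanding the logarithm gives
\begin{equation}\label{Fourier}
\int\log\frac{p(x;t)}{p(x;\theta)}\,Q(dx)
=K(P_t|P_\theta)-2\re\sum_{j\ge1}\frac{\overline u^{\,j}m_j(Q,t)}{j}.
\end{equation}

The next two lemmas give lower bounds for $D$. The first is the classical change
of measure behind \eqref{Bah}.

\begin{Lem}\label{change}
Let $\log(dQ/dP_\theta)$ be bounded. If $Q^{\otimes n}(|T_n-\theta|>\epsilon)$
does not tend to $0$, then
$D(\epsilon,\theta;T)\ge b(\epsilon,\theta)-K(Q|P_\theta)$.
\end{Lem}

\begin{proof}
Let $\gamma>K(Q|P_\theta)$. By the law of large numbers,
$\prod_{j\le n}(dQ/dP_\theta)(X_j)\le e^{n\gamma}$ with $Q$-probability tending
to one. Hence
\[ P_\theta(|T_n-\theta|>\epsilon)\ge
e^{-n\gamma}\bigl(Q^{\otimes n}(|T_n-\theta|>\epsilon)-o(1)\bigr). \qedhere \]
\end{proof}

\begin{Lem}\label{test}
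Let $t$ lie on a hyperbolic geodesic $L$ and let $0<y<1/4$. There is a law
$Q=Q_{t,y}$ such that $|dQ/dP_t-1|\le2y$, $m_1(Q,t)=0$, $|m_2(Q,t)|=y$ and
\[ K(Q|P_\theta)=K(P_t|P_\theta)+y^2-r^2y+O(y^4),\qquad\theta\in L. \]
\end{Lem}

\begin{proof}
The map $h(\cdot,t)$ sends $L$ to a diameter $(-1,1)\omega$, where $|\omega|=1$.
Let $dQ/dP_t:=1+2y\re(\overline\omega^2h(x,t)^2)$. Then $m_2(Q,t)=y\omega^2$ and
the other $m_j(Q,t)$ vanish. Taylor's formula gives $K(Q|P_t)=y^2+O(y^4)$. Now
apply \eqref{Fourier} with $u=\pm r\omega$.
\end{proof}

We turn to upper bounds. Let $Q_n$ be the empirical measure and
$\xi_n:=(Q_n,\int f\,dQ_n)$. For $\xi=(Q,v)\in\mathcal P\times\mathbb C$, put
\begin{equation}\label{J}
J_t(\xi):=\sup_{g,\zeta}\Bigl\{\int g\,dQ+\re(\zeta v)
-\log E_t\bigl[e^{g(X_1)+\re(\zeta f(X_1))}\bigr]\Bigr\}.
\end{equation}
Here $g$ runs over the real continuous functions on $\mathbb R\cup\{\infty\}$,
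and $\zeta$ over $\mathbb C$.

\begin{Lem}\label{Jlem}
\textup{(i)} $J_\theta(\xi)=J_t(\xi)+\int\log(p(x;t)/p(x;\theta))\,Q(dx)$.

\textup{(ii)} $|m_j(Q,t)|^2\le J_t(\xi)$ for every $j\ge1$.

\textup{(iii)} If $t$ lies in a fixed compact set and $J_t(\xi)$ is small enough,
then $v\in f(\HH)$ and $|f^{-1}(v)-t|\le CJ_t(\xi)^{1/2}$.
\end{Lem}

\begin{proof}
(i) In the definition of $J_\theta$, replace $g$ by
$g+\log(p(\cdot;t)/p(\cdot;\theta))$.

(ii) Put $m=m_j(Q,t)$, and take $g=2\re(\overline m\,h(\cdot,t)^j)$ and
$\zeta=0$. Then $\int g\,dQ=2|m|^2$ and
$E_t[e^g]=\sum_{l\ge0}|m|^{2l}/(l!)^2\le e^{|m|^2}$.

(iii) On the compact set, $p(x;t)\le Cp(x;i)$. By \eqref{gen}, it follows that
\[ \log E_t\bigl[e^{\re(\zeta(f(X_1)-f(t)))}\bigr]\le C|\zeta|^2,
\qquad|\zeta|\le\lambda_0/2. \]
Hence $J_t(\xi)\ge x|v-f(t)|-Cx^2$ for $0<x\le\lambda_0/2$. Letting
$x\downarrow J_t(\xi)^{1/2}$, we get $|v-f(t)|\le CJ_t(\xi)^{1/2}$. Finally,
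$f(\HH)$ is open and $f^{-1}$ is holomorphic on it.
\end{proof}

The next lemma is the usual covering proof of Cram\'er's upper bound
\cite{DZ}, in the form we need.

\begin{Lem}\label{crit}
Let $T$ be a function defined and continuous on an open set containing
$\{J_\theta\le b(\epsilon,\theta)\}$. Suppose that $T_n=T(\xi_n)$ almost surely
when $\xi_n$ lies in this set and $n\ge3$. Call $\xi$ \emph{bad} if
$J_\theta(\xi)\le b(\epsilon,\theta)$ and $|T(\xi)-\theta|\ge\epsilon$. If
$\Delta\ge0$ and every bad $\xi$ satisfies
$J_\theta(\xi)\ge b(\epsilon,\theta)-\Delta$, then
$D(\epsilon,\theta;T)\le\Delta$.
\end{Lem}

\begin{proof}
Let $\gamma<b(\epsilon,\theta)-\Delta$. The open set
$U=\{|T-\theta|<\epsilon\}$ contains $\{J_\theta\le\gamma\}$. By \eqref{gen},
$P_\theta(|\int f\,dQ_n|>M)\le e^{-n\gamma}$ for large $M$. The compact set
$\{|v|\le M\}\setminus U$ is covered by finitely many open sets
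$\{\Phi>\gamma\}$, where each $\Phi$ is one of the functions in braces in
\eqref{J} with $t=\theta$. Since $E_\theta[e^{n\Phi(\xi_n)}]=1$, each of these
sets contains $\xi_n$ with probability at most $e^{-n\gamma}$. Thus
$P_\theta(\xi_n\notin U)=O(e^{-n\gamma})$.
\end{proof}

We now express $Z_n$ and $\hat\theta_n$ through $\xi_n$. The scoring map is
$S_Q(t):=t+(t-\overline t)m_1(Q,t)$. From
$1-h(x,t)=(t-\overline t)/(x-\overline t)$, we obtain
\begin{equation}\label{dS}
\frac{\partial S_Q}{\partial t}=2m_1(Q,t),\qquad
\frac{\partial S_Q}{\partial\overline t}=-m_2(Q,t).
\end{equation}
For $v\in f(\HH)$, put $Y(\xi):=f^{-1}(v)$ and $Z(\xi):=S_Q(Y(\xi))$. These
functions are continuous, and $Z(\xi_n)=Z_n$.

Suppose that $|m_j(Q,\theta)|<1/400$ for $j=1,2$. By \eqref{Lip} and \eqref{dS},
$S_Q$ maps the disc $|t-\theta|\le\sigma/100$ into itself with Lipschitz constant
$1/2$. Its fixed point $\hat\theta(\xi)$ is continuous in $Q$ and satisfies
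\begin{equation}\label{fix}
m_1(Q,\hat\theta(\xi))=0,\qquad
|\hat\theta(\xi)-\theta|\le4\sigma|m_1(Q,\theta)|.
\end{equation}
The likelihood equation has only one root, so $\hat\theta(\xi_n)=\hat\theta_n$.

\begin{Lem}\label{local}
Let $\epsilon$ be small and $J_\theta(\xi)\le b(\epsilon,\theta)$. Then $Z$ and
$\hat\theta$ are defined, continuous and $\HH$-valued near $\xi$. Let $t=Z(\xi)$
or $t=\hat\theta(\xi)$, and put
\[ r=r(t,\theta),\quad k=J_t(\xi),\quad m_j=m_j(Q,t),\quad
\Sigma=\sum_{j\ge2}r^j|m_j|. \]
Then $r\le\rho+C\rho^2$, $k\le C\rho^2$, $\Sigma\le r^2\sqrt k/(1-r)$ and
\begin{equation}\label{basic}
J_\theta(\xi)\ge K(P_t|P_\theta)+(1-Cr)k-\Sigma
\ge K(P_t|P_\theta)-\frac{r^4}4-Cr^5.
\end{equation}
\end{Lem}

\begin{proof}
By Lemma \ref{Jlem} (ii) and (iii) at $\theta$, we have
$|m_j(Q,\theta)|\le C\rho$ and $|Y(\xi)-\theta|\le C\rho$. With \eqref{Lip} and
\eqref{fix}, this gives the first assertion and $r\le C\rho$. The bound for
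$\Sigma$ is Lemma \ref{Jlem} (ii). By Lemma \ref{Jlem} (i) and \eqref{Fourier},
$k$ is finite and
\begin{equation}\label{pre}
J_\theta(\xi)\ge K(P_t|P_\theta)+k-2r|m_1|-\Sigma.
\end{equation}
Hence $k\le C\rho^2+C\rho\sqrt k$, and so $k\le C\rho^2$.

We claim that $|m_1|\le Ck$. For the MLE, $m_1=0$. Let $t=Z(\xi)$ and $Y=Y(\xi)$.
Lemma \ref{Jlem} (iii) at $t$ gives $|Y-t|\le C\sqrt k$. By \eqref{Lip}, both
derivatives in \eqref{dS} are then $O(\sqrt k)$ on the segment from $Y$ to $t$.
Since $t=S_Q(Y)$,
\[ 2\im(t)|m_1|=|S_Q(t)-S_Q(Y)|\le Ck, \]
which proves the claim.

Now \eqref{pre} gives the first inequality of \eqref{basic}, and minimizing over
$k$ gives the second. In particular $r^2-Cr^4\le\rho^2+C\rho^3$, so
$r\le\rho+C\rho^2$.
\end{proof}

\subsection{Proof of the result in Section 2}

\begin{proof}[Proof of Theorem \ref{four}]
We must show that $D=\rho^4/4+O(\rho^5)$. If $\xi$ is bad for $Z$ or
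$\hat\theta$, then $K(P_t|P_\theta)\ge b(\epsilon,\theta)$. So \eqref{basic} and
Lemma \ref{crit} give $D\le\rho^4/4+C\rho^5$.

For the converse, let $t=\theta+(\epsilon+A\rho^4)\nu(\theta)$ with a constant
$A>0$, and let $y=\rho^2/2$. Take $Q=Q_{t,y}$ for the geodesic through $\theta$
and $t$. Under $Q$, the sequence $\xi_n$ converges almost surely to
$\xi=(Q,\int f\,dQ)$. We have $S_Q(t)=t$, so $\hat\theta(\xi)=t$. Also
$\int f\,dQ=f(t)+O(y)$, so $Y(\xi)=t+O(y)$. By \eqref{Lip} and \eqref{dS},
$|Z(\xi)-t|\le Cy^2$, with $C$ independent of $A$ once $\epsilon$ is small.

For large $A$, both $\hat\theta(\xi)$ and $Z(\xi)$ are therefore at distance more
than $\epsilon$ from $\theta$. By Lemmas \ref{change} and \ref{test},
\[ D\ge b(\epsilon,\theta)-b(\epsilon+A\rho^4,\theta)-y^2+r^2y-O(y^4)
=\frac{\rho^4}4+O(\rho^5). \qedhere \]
\end{proof}

\subsection{Proofs of the results in Section 3}

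Both theorems follow from a two-point argument with very unequal radii.

\begin{Prop}\label{two}
Let $c,\eta>0$, $\kappa=\kappa(\theta_1)$ and $\nu=\nu(\theta_1)$. Suppose that
\begin{equation}\label{config}
\epsilon_1=\rho R(\theta_1),\qquad\epsilon_2=c\rho^2R(\theta_2),\qquad
\theta_2=\theta_1+(\epsilon_1+\epsilon_2+\rho^5)\nu.
\end{equation}
If $\rho$ is small enough, then every estimator $T$ satisfies
\[ D(\epsilon_1,\theta_1;T)\ge\Bigl(\frac c4-4\kappa c^2-3\eta\Bigr)\rho^5
\qquad\text{or}\qquad D(\epsilon_2,\theta_2;T)\ge c\eta\rho^6. \]
For fixed $\eta$, the smallness of $\rho$ is uniform for $\theta_1$ and $c$ in
compact sets.
\end{Prop}

\begin{proof}
Put
\[ A:=\frac c8+2\kappa c^2+\eta,\qquad y:=\frac{c\rho^3}{2},\qquad
t:=\theta_1+\bigl(\epsilon_1+A\rho^4R(\theta_1)\bigr)\nu. \]
The point $t$ lies between $\theta_1$ and $\theta_2$ on a geodesic. Let
$Q=Q_{t,y}$ for this geodesic. The points $\theta_1+\epsilon_1\nu$ and
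$\theta_2-\epsilon_2\nu$ both have the form $t-sR(t)\nu$ with
$s=A\rho^4(1+O(\rho))$. We apply Lemma \ref{geom} at $\theta_1$, where $q=1$ and
$r=\rho(1+O(\rho))$, and at $\theta_2$, where $q=-1$ and
$r=c\rho^2(1+O(\rho))$. Together with Lemma \ref{test}, this gives
\begin{align*}
b(\epsilon_1,\theta_1)-K(Q|P_{\theta_1})
&=\Bigl(\frac c2-2A\Bigr)\rho^5+O(\rho^6)\\
&=\Bigl(\frac c4-4\kappa c^2-2\eta\Bigr)\rho^5+O(\rho^6),\\
b(\epsilon_2,\theta_2)-K(Q|P_{\theta_2})
&=\Bigl(2cA-4\kappa c^3-\frac{c^2}4\Bigr)\rho^6+O(\rho^7)\\
&=2c\eta\rho^6+O(\rho^7).
\end{align*}
The closed discs with centres $\theta_j$ and radii $\epsilon_j$ are disjoint. So
the two probabilities $Q^{\otimes n}(|T_n-\theta_j|>\epsilon_j)$ cannot both tend
to $0$, and Lemma \ref{change} completes the proof.
\end{proof}

By the intermediate value theorem, \eqref{config} can be solved for $\theta_2$
when $\theta_1$ and a small $\rho$ are given. It can also be solved for a small
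$\rho$ when $\theta_2-\theta_1$ is a given small positive multiple of $\nu$. The
function $c/4-4\kappa c^2$ is positive for $0<c<1/(16\kappa)$. Its maximum is
$1/(256\kappa)$, attained at $c=1/(32\kappa)$.

\begin{proof}[Proof of Theorem \ref{lower}]
On $\HH$ we have $\rho^5/(256\kappa)=2^{-13}(\epsilon/\sigma)^5$. Exhaust the
half-line $\re\theta=\mu$ by increasing compact segments $L_N$. Let $B_N$ be the
set of $\theta\in L_N$ such that
\[ D(\rho R(\theta),\theta;T)\le
\Bigl(\frac1{256\kappa(\theta)}-\frac1N\Bigr)\rho^5
\quad\text{for all }0<\rho\le1/N. \]
Every exceptional point lies in some $B_N$, so it is enough to show that $B_N$ is
finite.

Otherwise $B_N$ contains pairs $\theta_1,\theta_2$ satisfying \eqref{config} with
$c=1/(32\kappa(\theta_1))$ and arbitrarily small $\rho$. Apply Proposition
\ref{two} with $\eta=1/(4N)$. The first alternative contradicts
$\theta_1\in B_N$. Since $\theta_2\in B_N$, the second gives
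$c\eta\rho^6\le C\rho^{10}$, which is false for small $\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gap}]
Let $\theta_1$ be an interior point of $\Theta$, and let $\rho=\delta/2$ and
$c=2\lambda<1/16$. For small $\delta$, the point $\theta_2$ of \eqref{config}
lies in $\Theta$. Moreover, $\epsilon_1=\delta\im(\theta_1)$ and
$\epsilon_2=\lambda\delta^2\im(\theta_2)$. If $\eta$ is small, both lower bounds
in Proposition \ref{two} are positive.
\end{proof}

\subsection{Proofs of the results in Section 4}

We use the notation of Lemma \ref{local}, and write $\kappa=\kappa(t)$, which
equals $\kappa(\theta)(1+O(r))$. Both corrected estimators have the form
\[ T(\xi)=t-sR(t)\nu(t), \]
where $s=s(\xi)$ is continuous and $0\le s\le C\sqrt k$.

Let $\xi$ be bad for $T$. Then $b(|T(\xi)-\theta|,\theta)\ge b(\epsilon,\theta)$,
so \eqref{basic} and Lemma \ref{geom} give
\[ J_\theta(\xi)-b(\epsilon,\theta)\ge
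(1-Cr)\bigl(k+2\kappa r^3(1-q)\bigr)+2rsq-\Sigma-C(r^2s+s^2). \]
The right side is affine in $q\in[-1,1]$, so it is smallest at $q=\pm1$. For
$q=-1$ we use
\[ \Sigma+Cr^2s\le Cr^2\sqrt k\le C\sqrt r\,(k+4\kappa r^3). \]
We obtain
\begin{equation}\label{master}
J_\theta(\xi)-b(\epsilon,\theta)\ge\min\{G_+,G_-\},
\end{equation}
where
\begin{align*}
G_+&:=(1-Cr)(k+2rs)-\Sigma-Cs^2,\\
G_-&:=(1-C\sqrt r)(k+4\kappa r^3)-2rs-Cs^2.
\end{align*}

\begin{proof}[Proof of Theorem \ref{main}]
Here $s=\frac32\kappa^{1/3}\psi(a)$ with $a=|m_2|$. By Lemmas \ref{Jlem} and
\ref{local}, $a\le\sqrt k\le C\rho$. Hence $s^2\le Ca^{2/3}k$.

We first show that $G_-\ge0$ for small $\rho$. Put $H=k+4\kappa r^3$, so that
\[ G_-\ge(1-C\sqrt r-Ca^{2/3})H-2rs. \]
By the inequality of arithmetic and geometric means,
\[ H=\frac k2+\frac k2+4\kappa r^3\ge3\kappa^{1/3}rk^{2/3}
\ge3\kappa^{1/3}ra^{4/3}=2rs(1+a^{1/6}). \]
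If $r\le\sqrt a$, then $G_-\ge2rs\{(1-Ca^{1/4})(1+a^{1/6})-1\}\ge0$, because $a$
is small. If $r>\sqrt a$, then $2rs\le Cr^{11/3}\le H/2$, and again $G_-\ge0$.

Next we bound $G_+$. We have $\Sigma\le r^2a+2r^3\sqrt k$ and
\[ (1-Cr)k-Cs^2-2r^3\sqrt k\ge k/2-2r^3\sqrt k\ge-2r^6. \]
Also $(1-Cr)2rs\ge3Bra^{4/3}$, where $B:=\kappa^{1/3}(1-C\rho^{1/6})$. The
function $a\mapsto r^2a-3Bra^{4/3}$ is largest at $a=(r/(4B))^3$, with value
$r^5/(256B^3)$. Since $r\le\rho+C\rho^2$,
\[ G_+\ge-\frac{r^5}{256B^3}-2r^6
\ge-(1+C\rho^{1/6})\frac{\rho^5}{256\kappa(\theta)}. \]
By \eqref{master} and Lemma \ref{crit},
\begin{equation}\label{up}
D(\epsilon,\theta;T)\le(1+C\rho^{1/6})\frac{\rho^5}{256\kappa(\theta)}.
\end{equation}

For the lower bound, apply Proposition \ref{two} with $\theta_1=\theta$,
$c=1/(32\kappa(\theta))$ and any $\eta>0$. The estimate \eqref{up} is locally
uniform, so $D(\epsilon_2,\theta_2;T)\le C\rho^{10}$. This excludes the second
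alternative. Hence $D(\epsilon,\theta;T)\ge(1/(256\kappa(\theta))-3\eta)\rho^5$
for all small $\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{window}]
Now $\kappa=1$ and $s=\beta\delta a/2$, where
\[ a^2:=\sum_{j\ge2}\delta^{j-2}|m_j|^2\le\frac k{1-\delta}. \]
The series converges uniformly, so $s$ is continuous in $\xi$. The range of radii
is $\lambda\delta^2/2\le\rho\le\delta/2$. The constants below do not depend on
$\delta$.

Let $\xi$ be bad. We have $s\le C\delta\sqrt k\le C\delta\rho$ and
$|T(\xi)-\theta|\ge\epsilon$. By Lemmas \ref{geom} and \ref{local},
$r=\rho(1+O(\delta))$. The Cauchy--Schwarz inequality gives
\[ \Sigma\le r^2a(1-r^2/\delta)^{-1/2}\le(1+C\delta)r^2a. \]
Since $s^2\le C\delta^2k$ and $\beta>1/2$, for small $\delta$ we get
\[ G_+\ge ra\Bigl\{(1-C\delta)\beta\delta-(1+C\delta)\frac\delta2\Bigr\}\ge0. \]
Next, $k+4r^3\ge4r^{3/2}\sqrt k$ and
$4\sqrt r\ge(1-C\delta)\sqrt{8\lambda}\,\delta$. Since $\beta<\sqrt{8\lambda}$,
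\[ G_-\ge ra\delta\bigl\{(1-C\sqrt\delta)\sqrt{8\lambda}-\beta\bigr\}\ge0. \]
By \eqref{master} and Lemma \ref{crit}, $D(\epsilon,\theta;T)\le0$.

For every $\theta\in\HH$, the sequence $\xi_n$ converges $P_\theta$-almost surely
to $(P_\theta,f(\theta))$. At this point $T$ is continuous and equals $\theta$.
So the estimator is consistent, and \eqref{Bah} gives the reverse inequality.
\end{proof}

\subsection{Proof of the result in Section 5}\label{pf-cc}

\begin{proof}[Proof of Theorem \ref{cc}]
Identify $\HH$ with $\DD$ by $\phi$, which is bi-Lipschitz on compact sets. The
quantities $K$, $r$, $m_j$ and $J$ are carried over unchanged, and so are Lemmas
\ref{change}--\ref{crit}. The proof of Lemma \ref{local} uses the bound
$b(\epsilon,\theta)$ only through the expansion $\rho^2+O(\rho^3)$. This
expansion is part of Lemma \ref{geom}, which was proved for
$\DD\setminus\{0\}$ as well.

A ray from the origin is part of a geodesic. Along it $\nu$ is constant and
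parallel to the ray, so the rays play the role of the vertical half-lines.
Finally, $W_n^*=W_n-sR(W_n)\nu(W_n)$ with
$s=\frac32\kappa(W_n)^{1/3}\psi(a_n)$. The proofs of Theorems \ref{four},
\ref{lower} and \ref{main} were written in terms of $R$, $\kappa$ and $\nu$. They
therefore give (i) and (ii), with $\kappa(w)=|w|$.
\end{proof}

\appendix
\section{The mean-squared error of the one-step estimator}

On the basis of simulations, it is conjectured in \cite[Appendix]{AOO} that
$nE_\theta[|Z_n-\theta|^2]\ge4\sigma^2$ for every $n$. This fails for one of the
generators simulated there, at a parameter which is not in their tables.

\begin{Prop}
Let $f(x)=1/(x+i)$ and $\theta=3i$. Then
\[ \frac{nE_\theta[|Z_n-\theta|^2]}{\sigma^2}=4-\frac7{9n}+o(n^{-1}),
\qquad n\to\infty. \]
\end{Prop}

\begin{proof}
The variables $z_j=h(X_j,\theta)$ are uniform on the unit circle, and $f(X_j)$ is
an affine function of $g(z_j)$, where $g(z):=z/(1+z/2)$. Put
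$m_p=n^{-1}\sum_jz_j^p$ and $\ell=n^{-1}\sum_jg(z_j)$. Then
$y:=h(Y_n,\theta)=\ell/(1-\ell/2)$, and
\[ \im(Y_n)=\sigma\frac{1-|y|^2}{|1-y|^2},\qquad
h(X_j,Y_n)=\frac{1-\overline y}{1-y}\cdot\frac{z_j-y}{1-\overline yz_j}. \]
Therefore
\[ U:=\frac{Z_n-\theta}{2\sigma i}=\frac1{(1-y)^2}
\Bigl\{\frac{(1-|y|^2)^2}{n}\sum_{j=1}^n\frac{z_j}{1-\overline yz_j}
-y^2(1-\overline y)\Bigr\}. \]
Let $M=|\ell|+\sum_{p\le4}|m_p|$. On the event $|\ell|\le1/10$, we have
$U=m_1+U_2+U_3+O(M^4)$, where
\begin{align*}
U_2&=\overline\ell m_2+m_1^2-(\ell-m_1)^2,\\
U_3&=|\ell|^2(\ell-2m_1+2m_2)+\overline\ell^{\,2}(m_3+m_2/2)
+\ell^2(4m_1-3\ell).
\end{align*}

By Hoeffding's inequality, the event $|\ell|>1/10$ has exponentially small
probability. Moreover, $|Z_n|\le3|Y_n|$, and for $n\ge9$,
\[ |Y_n+i|\le n\Big/\sum_{j\le n}(1+X_j^2)^{-1}
\le n\bigl(1+\min_{j\le9}X_j^2\bigr). \]
So $E[|U|^4]=O(n^4)$, and that event is negligible by the Cauchy--Schwarz
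inequality. Since $M$ is bounded and $E[M^5]=O(n^{-5/2})$,
\[ E[|U|^2]=\frac1n+2\re E[\overline{m_1}U_2]+E[|U_2|^2]
+2\re E[\overline{m_1}U_3]+O(n^{-5/2}). \]

By independence,
\[ n^2E[\overline{m_1}U_2]
=E\bigl[\overline{z_1}\bigl(\overline{g(z_1)}z_1^2-g(z_1)^2
+2g(z_1)z_1\bigr)\bigr]=1. \]
The vector $\sqrt n(\ell,m_1,m_2,m_3)$ converges, with all moments, to a
circularly symmetric complex Gaussian vector. The variables $\sqrt n\,m_p$ are
orthonormal, $nE[|\ell|^2]=4/3$, and $nE[\ell\,\overline{m_p}]=(-1/2)^{p-1}$. By
Wick's formula,
\begin{align*}
n^2E[|U_2|^2]&\to\Bigl(\frac43+\frac14\Bigr)+2+\frac29=\frac{137}{36},\\
n^2E[\overline{m_1}U_3]&\to\frac83-\frac{14}3-1=-3.
\end{align*}
The coefficient of $n^{-2}$ in $E[|U|^2]$ is thus $2+137/36-6=-7/36$. Multiplying
by $4n$ gives the claim.
\end{proof}

\end{document}
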